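\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{hyp}{Hypothesis}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\bpf}[1][Proof]{\noindent{\sc #1} : }
\newcommand{\epf}{\hfill$\square$\vspace{.4cm}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning with Operator-valued Kernels on a Budget:\\
a Dimension-free Trade-off for Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many examples must be kept in order to learn a Hilbert-valued function online. The kernel is operator-valued and is only assumed to be bounded in operator norm. The data sequence is arbitrary but fixed in advance. The loss is convex, Lipschitz and smooth, or is the least squares loss with bounded outputs. Our first algorithm, E-ONORMA, keeps $B$ inputs and $O(B)$ output vectors. Against a fixed ball of the RKHS, its expected regret over $T$ rounds is $O(\sqrt T+TB^{-2/3})$, in any output dimension, finite or infinite. It works by erasing parts of its own predictor and learning them again. A second algorithm, E-MONORMA, competes with every convex combination of $m$ kernels, using the same $B$ inputs and an additional regret $O(\sqrt{T\ln m})$. For least squares in output dimension at least $\ln T$, the first bound is optimal up to an absolute constant among all learners that access the kernel as a black box. In infinite output dimension, two natural kinds of learner suffer regret $\Omega(T/\sqrt B)$: unbiased compressions of constant-step gradient descent, and learners that predict in the span of the stored outputs.
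\end{abstract}

\section{Introduction}

This paper is about learning a map $f:\x\to\y$ whose values lie in a Hilbert space, as in multi-task, functional and structured prediction. Operator-valued kernels \citep{micchelli05} provide hypothesis spaces for such maps and encode the relations between output coordinates. They are expensive to use. With $T$ examples and $d$ outputs, the batch solution involves a linear system of order $Td$.

\citet{ak13} asked whether online learning can bring down both the memory and the running time. Their algorithm ONORMA extends NORMA \citep{kivinen04} to any kernel bounded in operator norm, including non-separable kernels and infinite-dimensional outputs. Their algorithm MONORMA also learns a combination of kernels. They save memory by dropping old examples, whose coefficients have been shrunk by a fixed regularization parameter $\lambda$. A fixed $\lambda$, however, can cost a constant amount of loss per round. If $\lambda$ is lowered to order $T^{-1/2}$, as their comparison with the regularized risk requires for regret $\sqrt T$, the coefficients shrink only by a constant factor over the whole horizon. So it remained unknown how many examples are needed to match the batch solution.

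For scalar kernels, learning with a budget of $B$ examples has a long history. One can remove old examples \citep{dekel08}, project new ones on those already kept \citep{orabona09}, or subsample without bias \citep{zhao12}. For general convex losses the worst-case regret is of order $\sqrt T+T/\sqrt B$ \citep{li22}, so that regret $\sqrt T$ needs linear memory. \citet{li24} obtain the same dependence on $B$ for a class of smooth losses, working with hypotheses in a ball of fixed radius; the randomized predictors below are not confined to such a ball. Smaller budgets suffice when the eigenvalues of the kernel matrix decay \citep{calandriello17,li23}. Without spectral assumptions, discrepancy methods reduce a scalar kernel average to $B$ terms with pointwise error close to $1/B$ \citep{karnin19,dwivedi21}, which points to the exponent $2/3$ for smooth scalar losses. For operator-valued kernels, random Fourier features apply in the shift-invariant case \citep{brault16}, and gradient descent has been analysed on i.i.d.\ data without a budget \citep{yang25}.

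The operator-valued problem has an obstacle of its own. A scalar evaluation $f\mapsto f(x)$ sees one direction of the RKHS, so a compression error can be hidden in the other directions. A vector evaluation can be an isometry, and then it sees the whole error. Our contributions, for data sequences fixed in advance, are the following.
\begin{itemize}
\item We give an algorithm, E-ONORMA, with regret $O(\sqrt T+TB^{-2/3})$ against a fixed ball. This holds for every kernel bounded in operator norm, for smooth Lipschitz convex losses and for bounded least squares (Theorem~\ref{th:single}). Regret $O(\sqrt T)$ is reached with $O(T^{3/4})$ stored inputs and $O(T^{7/4}\ln T)$ kernel--vector products in total (Proposition~\ref{prop:time}).
\item We give a multiple-kernel version, E-MONORMA, whose number of stored inputs does not depend on the number of kernels (Theorem~\ref{th:multi}).
\item For least squares in output dimension at least $\ln T$, with black-box access to the kernel, we determine the minimax regret up to an absolute constant, jointly in the horizon, the budget and the radius $U\ge1$ of the ball (Theorem~\ref{th:minimax}).
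\item We show that the obstacle above is real. In high output dimension, every unbiased compression of ONORMA with constant step and $\lambda=0$ has least squares regret $\Omega(T/\sqrt B)$. The same bound holds for learners that predict in the span of the stored outputs (Theorem~\ref{th:barriers}).
\end{itemize}

\section{Overview of the problem}

\textbf{Notation.}
Let $\x$ be a set, $\y$ a real Hilbert space and $L(\y)$ the space of bounded operators on $\y$. Let $K:\x\times\x\to L(\y)$ be a positive-definite kernel with RKHS $\h$, so that $\ip{f(x)}{\alpha}=\ip{f}{K(\cdot,x)\alpha}$ for $f\in\h$ and $\alpha\in\y$. We write $\pi_R$ for the projection of $\y$ on its ball of radius $R$, and we use the Huber function
\begin{equation}\label{eq:huber}
H_R(z)=\tfrac12\|z\|^2-\tfrac12\|z-\pi_Rz\|^2=\tfrac12\|\pi_Rz\|^2+R\|z-\pi_Rz\|.
\end{equation}
It is convex, and its gradient is the $1$-Lipschitz map $\pi_R$.

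\medskip\noindent\textbf{Online learning on a budget.}
The kernel and the examples $(x_t,y_t)_{t\le T}$ are arbitrary. They are fixed before the learner makes any random choice.

\begin{definition}\label{def:budget}
A learner with budget $B$ starts round $t$ with a set $S_t\subset\{1,\dots,t-1\}$ of at most $B$ indices. It may evaluate $K(x_s,x_{s'})$ for $s,s'\in S_t\cup\{t\}$, and has no other access to $K$. It predicts $z_t\in\y$, observes $y_t$, and chooses $S_{t+1}\subset S_t\cup\{t\}$. Its regret against $f$ for the loss $\ell$ is
\[
\Reg_T(f)=\E\sum_{t=1}^T\ell(z_t,y_t)-\sum_{t=1}^T\ell(f(x_t),y_t).
\]
\end{definition}

This is a storage version of the black-box kernel model of \citet{cesa15}. It places no limit on computation or on the other information that the learner remembers, and our lower bounds allow both to be unlimited. Our algorithms keep only $O(B)$ vectors of $\y$ per kernel besides the stored inputs.

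Section~\ref{sec:single} treats one kernel, Section~\ref{sec:multi} treats several, and Section~\ref{sec:lower} contains the lower bounds.

\section{E-ONORMA}\label{sec:single}

Suppose that gradient descent keeps one term out of every $q$, chosen at random, and multiplies it by $q$. This adds centred noise to the predictor. The noise is large in RKHS norm, but it is harmful only in directions that the inputs probe repeatedly. A second random sample of inputs, the \emph{anchors}, detects those directions. Each time an anchor is added, we erase the part of the noisy function that lies in the span of the anchors. This removes signal as well as noise. The signal is then learned again by functions that live in the span of the anchors, and these need no subsampling. Successive enlargements of the span are orthogonal, so the total cost of relearning a comparator $f$ is controlled by $\|f\|^2$, however many erasures there are.

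The projection and sampling steps come from \citet{orabona09} and \citet{zhao12}. The closest precedent for erasure is \citet{calandriello17}, who reset the whole predictor when their dictionary changes.

\medskip\noindent\textbf{Expansions and projections.}
To keep the projections well conditioned, we work in the space $\mathcal G=\h\oplus\ell^2(\mathbb N;\y)$. Define $A_t:\y\to\mathcal G$ as follows: the first component of $A_t\alpha$ is $K(\cdot,x_t)\alpha$, and the second is the sequence with $\alpha$ in position $t$ and zeros elsewhere. Identify $f\in\h$ with $(f,0)$. Then
\begin{equation}\label{eq:gram}
A_t^*f=f(x_t),\qquad A_t^*A_s=K(x_t,x_s)+\mathbf 1_{s=t}I .
\end{equation}
For a finite set $S$ of rounds, the Gram operator $(A_s^*A_{s'})_{s,s'\in S}$ is at least $I$. Hence the expansions $\sum_{s\in S}A_s\alpha_s$ form a closed subspace. Let $P_S$ be the orthogonal projection on it, with $P_\emptyset=0$. The coefficients of $P_Sh$ solve the Gram system with right-hand side $(A_s^*h)_{s\in S}$. So if $h$ is an expansion on stored inputs and $S$ is stored, $P_Sh$ can be computed within Definition~\ref{def:budget}.

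Fix integers $1\le q\le k$. A \emph{block} consists of $q$ rounds, an \emph{epoch} of $k^2$ blocks, and a \emph{run} of $k$ epochs. A run therefore has $N=qk^3$ rounds. The predictor is a sum $a+b+c$. The function $c$ is the noisy one. The function $a$ relearns on the anchors $V$ of past epochs, and $b$ relearns on the anchors $W$ of the current epoch. We separate $a$ from $b$ only to save time.

\begin{center}
\begin{tabular}{l}
\hline\\[-0.8em]
\textbf{Algorithm 1}\ \ E-ONORMA (erasing ONORMA)\\
\hline\\[-0.7em]
\textbf{Input:} integers $q\le k$, step size $\eta$, loss $\ell$\\[0.05cm]
\textbf{At the start of each run:} $a=b=c=0$, $V=W=\emptyset$, no input is stored\\[0.05cm]
\textbf{At time $t$:}\\[0.05cm]
\quad 1. \textbf{Prediction:} $z_t:=A_t^*(a+b+c)$; then $g_t:=\nabla_z\ell(z_t,y_t)$\\[0.05cm]
\quad 2. \textbf{Gradient step:} store $x_t$; subtract $\eta A_tg_t$ from each of $a$, $b$, $c$\\[0.05cm]
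\quad 3. \textbf{If $t$ ends a block $J$:} draw $\tau$ and an anchor $s$, independent and uniform in $J$\\[0.05cm]
\qquad 3.1 \textbf{Sampling:} $c:=c+\eta\sum_{i\in J}A_ig_i-\eta qA_\tau g_\tau$\\[0.05cm]
\qquad 3.2 \textbf{Projection:} $b:=P_Wb$\\[0.05cm]
\qquad 3.3 \textbf{Erasure:} $W:=W\cup\{s\}$; then $c:=c-P_Wc$\\[0.05cm]
\quad 4. \textbf{If $t$ also ends an epoch:}\\[0.05cm]
\qquad 4.1 \textbf{Projection:} $a:=P_Va$; $b:=0$\\[0.05cm]
\qquad 4.2 \textbf{Erasure:} $V:=V\cup W$; $W:=\emptyset$; then $c:=c-P_Vc$\\[0.05cm]
\qquad 4.3 Discard the inputs of this epoch that were not drawn in step 3\\[0.1cm]
\hline
\end{tabular}
\end{center}

The three expansions involve only the drawn rounds and the current epoch. At most $2k^3+qk^2\le3k^3$ inputs are stored. The set of stored rounds depends neither on the data nor on the kernel.

\medskip\noindent\textbf{Cumulative Error Bound.}
We use the following assumptions.

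\begin{hyp}\label{hyp:kernel}
$\|K(x,x)\|_{op}\le1$ for all $x\in\x$.
\end{hyp}
\begin{hyp}\label{hyp:smooth}
For every $y$, the function $\ell(\cdot,y)$ is convex and $\sigma$-Lipschitz, and has a $\beta$-Lipschitz gradient.
\end{hyp}
\begin{hyp}\label{hyp:ls}
$\ell(z,y)=\frac12\|z-y\|^2$, and $\|y_t\|\le1$ for all $t$.
\end{hyp}

Hypothesis~\ref{hyp:kernel} is that of \citet{ak13}, after rescaling. It does not require $K(x,x)$ to be trace class or compact, and it gives $\|A_t\|^2\le2$. Hypothesis~\ref{hyp:smooth} covers, for example, the multiclass logistic loss, with constants independent of the number of classes.

Under Hypothesis~\ref{hyp:ls}, we run our algorithms on the loss
\[
\tilde\ell(z,y)=H_1(z)-\ip zy+\tfrac12\|y\|^2=\tfrac12\|z-y\|^2-\tfrac12\|z-\pi_1z\|^2
\]
and announce $\pi_1z_t$. For $\|y\|\le1$ this loss satisfies Hypothesis~\ref{hyp:smooth} with $\sigma=2$ and $\beta=1$. Moreover $\ell(\pi_1z,y)\le\tilde\ell(z,y)\le\ell(z,y)$, by the Pythagorean inequality for $\pi_1$. A regret bound for $\tilde\ell$ is thus a regret bound for $\ell$, and the proofs need only treat Hypothesis~\ref{hyp:smooth}.

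Given $T\ge1$, $B\ge3$ and a radius $U>0$, put
\[
\mu=\max\{1,\beta U/\sigma\},\qquad q(k)=\max\{1,\lfloor k\mu^{-2/3}\rfloor\}.
\]
Let $k$ be the largest integer with $3k^3\le B$ and $q(k)k^3\le T$, and let $q=q(k)$.

\begin{theorem}\label{th:single}
Assume Hypothesis~\ref{hyp:kernel} and one of Hypotheses~\ref{hyp:smooth} and~\ref{hyp:ls}. With these $k,q$ and $\eta=U/(\sigma\sqrt{2N})$, Algorithm~1 has budget $B$. For every data sequence fixed in advance and every $f\in\h$ with $\|f\|\le U$,
\[
\Reg_T(f)\le\mathcal E:=\sigma U\Big(48\sqrt T+144\,\mu^{1/3}\,\frac{T}{B^{2/3}}\Big).
\]
\end{theorem}

The proof rests on two propositions about a single run. In view of Section~\ref{sec:multi}, we state them for any vectors $g_t$ with $\|g_t\|\le G$, and for $\eta=U/(G\sqrt{2N})$. Each $g_t$ may depend on the draws made before round $t$ and on randomness independent of all the draws. An incomplete last run is padded with rounds in which $g_t=0$.

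Let $\bar c$ be the function obtained from the same $g_t$ and the same anchors as $c$, but with step 3.1 omitted. Let $e_t=A_t^*(c-\bar c)$, evaluated at the start of round $t$. The first proposition says that the learner competes with $f$ perturbed by $e_t$. The second says that this perturbation is centred and small.

\begin{proposition}\label{prop:signal}
Under Hypothesis~\ref{hyp:kernel}, for every outcome of the draws and every $f\in\h$ with $\|f\|\le U$,
\[
\sum_{t=1}^N\ip{g_t}{z_t-f(x_t)-e_t}\le3\sqrt2\,GU\sqrt N .
\]
\end{proposition}

\bpf
For the current sets $V$ and $W$, put $u=f-P_Vf$ and
\[
a^*=P_Vf,\qquad b^*=P_Wu,\qquad c^*=u-P_Wu .
\]
Then $a^*+b^*+c^*=f$. Consider the potential
\[
\Phi=\|a-a^*\|^2+\|b-b^*\|^2+\|\bar c-c^*\|^2,
\]
whose initial value is $\|f\|^2$. Since $A_t^*(a+b+\bar c)=z_t-e_t$ and $\|A_tg_t\|^2\le2G^2$, step 2 adds to $\Phi$ at most
\begin{equation}\label{eq:step}
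-2\eta\ip{g_t}{z_t-e_t-f(x_t)}+6\eta^2G^2 .
\end{equation}

\emph{End of a block.} Let $W'=W\cup\{s\}$. The vector $P_{W'}u-P_Wu$ is orthogonal to the range of $P_W$. Therefore
\[
\|P_Wb-P_{W'}u\|^2\le\|b-P_Wu\|^2+\|P_{W'}u\|^2-\|P_Wu\|^2 .
\]
The new values of $\bar c$ and $c^*$ are the images of the old ones under $I-P_{W'}$, so the third term of $\Phi$ does not increase. The first term is unchanged. Over one epoch, step 3 thus adds at most $\|P_Wu\|^2$ to $\Phi$, where $W$ is now the full anchor set of that epoch.

\emph{End of an epoch.} Let $V'=V\cup W$ and
\[
\Delta=\|P_{V'}f\|^2-\|P_Vf\|^2=\|P_{V'}u\|^2\ge\|P_Wu\|^2 .
\]
The same orthogonality gives $\|P_Va-P_{V'}f\|^2\le\|a-P_Vf\|^2+\Delta$. The second term of $\Phi$ becomes zero. Since $f-c^*$ lies in the range of $P_{V'}$, the new value of $c^*$ is $(I-P_{V'})f=(I-P_{V'})c^*$. Again the third term does not increase.

Steps 3 and 4 therefore add at most $2\Delta$ in each epoch. The quantities $\Delta$ telescope to at most $\|f\|^2$. Using $\Phi\ge0$ and \eqref{eq:step}, we obtain
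\[
2\eta\sum_{t=1}^N\ip{g_t}{z_t-e_t-f(x_t)}\le3U^2+6\eta^2G^2N=6U^2 ,
\]
which is the claim.
\epf

\begin{proposition}\label{prop:noise}
Under Hypothesis~\ref{hyp:kernel}, we have $\E e_t=0$ for every $t$, and
\[
\sum_{t=1}^N\E\|e_t\|^2\le2U^2q^2\,\mathbf 1_{q>1}.
\]
\end{proposition}

\bpf
If $q=1$, step 3.1 does nothing and $e_t=0$. In general, $c-\bar c$ has a constant value $\ep_j$ during block $J_j$, before its step 3. Writing $\tau_j,s_j$ for the draws of this block, we have $\ep_1=0$ and
\[
\ep_{j+1}=(I-P_j)(\ep_j+\xi_j),\qquad
\xi_j=\eta\sum_{i\in J_j}A_ig_i-\eta qA_{\tau_j}g_{\tau_j}.
\]
Here $P_j$ is the projection used in step 3.3, or the one used in step 4.2 if the block ends an epoch. In both cases its range contains the range of $A_{s_j}$.

Condition on all the anchors, on the indices $\tau$ of earlier blocks, and on the auxiliary randomness. Because the inputs are fixed in advance, this determines $P_j$. It also determines $\ep_j$ and the vectors $g_i$ for $i\in J_j$, while $\tau_j$ remains uniform. So $\xi_j$ is conditionally centred, with conditional second moment at most $2\eta^2q^2G^2$. By induction, $\ep_j$ is centred given the anchors, and hence $\E e_t=0$. We also obtain
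\begin{equation}\label{eq:energy}
\E\|\ep_{j+1}\|^2\le\E\|\ep_j\|^2-\E\|P_j\ep_j\|^2+2\eta^2q^2G^2 .
\end{equation}
Next, $\|A_{s_j}^*\ep_j\|^2=\|A_{s_j}^*P_j\ep_j\|^2\le2\|P_j\ep_j\|^2$. The anchor $s_j$ is uniform in $J_j$ and independent of $\ep_j$. Consequently
\[
\sum_{t\in J_j}\E\|e_t\|^2=q\,\E\|A_{s_j}^*\ep_j\|^2\le2q\,\E\|P_j\ep_j\|^2 .
\]
Summing \eqref{eq:energy} over the $N/q$ blocks gives $\sum_t\E\|e_t\|^2\le4\eta^2q^2G^2N=2U^2q^2$.
\epf

\bpf[Proof of Theorem~\ref{th:single}]
Write $\ell_t=\ell(\cdot,y_t)$ and take $G=\sigma$. By convexity and Proposition~\ref{prop:signal}, in each run
\[
\sum_t\big[\ell_t(z_t)-\ell_t(f(x_t)+e_t)\big]\le3\sqrt2\,\sigma U\sqrt N .
\]
The gradient of $\ell_t$ at $f(x_t)$ is not random, and $e_t$ is centred. Smoothness therefore gives
\begin{equation}\label{eq:smooth}
\E\,\ell_t(f(x_t)+e_t)\le\ell_t(f(x_t))+\tfrac\beta2\E\|e_t\|^2 .
\end{equation}
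If $q>1$, then $\mu^2q^3\le k^3$, that is, $\mu q^2\le\sqrt N$. By Proposition~\ref{prop:noise}, the regret of one run is at most
\begin{equation}\label{eq:run}
\sigma U\big(3\sqrt2\sqrt N+\mu q^2\mathbf 1_{q>1}\big)\le6\sigma U\sqrt N .
\end{equation}
There are at most $2T/N$ runs, so $\Reg_T(f)\le12\sigma UT/\sqrt N$.

Since $k$ is maximal, one of two cases occurs. In the first, $q(k+1)(k+1)^3>T$. As $q(k+1)\le2q(k)$, this gives $N>T/16$. In the second, $3(k+1)^3>B$, so $k^3>B/24$. As $q\ge\frac12k\mu^{-2/3}$, this gives $N\ge\frac12\mu^{-2/3}(B/24)^{4/3}$. In both cases $12\sigma UT/\sqrt N\le\mathcal E$.
\epf

\noindent\textbf{Complexity analysis.}
No block matrix has to be inverted or stored. We count products of the form $K(x_s,x_{s'})\alpha$, and we approximate the projections by the randomized Kaczmarz iteration \citep{strohmer09,leventhal10}.

\begin{proposition}\label{prop:time}
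Algorithm~1 can be run with approximate projections so that it keeps $O(B)$ vectors of $\y$ and uses $O(\mu^{2/3}B\ln B)$ products per round on average. Proposition~\ref{prop:signal} then holds in expectation with an extra term $30GU$, for a perturbation $e_t$ that satisfies Proposition~\ref{prop:noise}. In particular, Theorem~\ref{th:single} holds with larger absolute constants.
\end{proposition}

\bpf
Let $S$ have $n\ge1$ elements and let $h\in\mathcal G$. Start from $r=h$, and repeat $r:=r-\frac12A_sA_s^*r$ with $s$ uniform in $S$. Use $r$ in place of $h-P_Sh$, and $h-r$ in place of $P_Sh$. Up to sign, the error is $v=P_Sr$ in both cases.

One step decreases $\|v\|^2$ by at least $\frac12\|A_s^*v\|^2$. Since the Gram operator is at least $I$, we have $\sum_{s\in S}\|A_s^*v\|^2\ge\|v\|^2$. So $\E\|v\|^2$ contracts by the factor $1-1/(2n)$ at each step. After $\lceil12n\ln N\rceil$ steps, $\E\|v\|\le N^{-3}\|h\|$.

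Compare each computed function with the one obtained from the same $g_t$ and the same draws using exact projections. Define $e_t$ from these exact functions, to which Propositions~\ref{prop:signal} and~\ref{prop:noise} apply. The exact functions have norm at most $\sqrt2\eta GN=U\sqrt N$. Steps 2 and 3.1 do not change the distance between the two versions. A projection or erasure takes an expected distance $D$ to at most $D+N^{-3}(D+U\sqrt N)$. Each function undergoes at most $2N$ such operations in a run, so
\[
D\le\big((1+N^{-3})^{2N}-1\big)U\sqrt N\le7UN^{-3/2}.
\]
The expectation of $\sum_t\ip{g_t}{z_t}$ changes by at most $3\sqrt2\,GN\cdot7UN^{-3/2}\le30GU$.

It remains to count products. If the values $(A_s^*r)_{s\in S}$ are maintained, each Kaczmarz step costs $n$ products.
\begin{itemize}
\item Step 4 has $n\le k^3$. It costs $O(k^6\ln B)$, including the initial values, and occurs $k$ times per run.
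\item Step 3 has $n\le k^2$, and $b$ has at most $2k^2$ terms. The values $(A_s^*c)_{s\in W}$ are kept from the previous block. Updating them for the sampled term and the new anchor costs $O(k^3)$. So step 3 costs $O(k^4\ln B)$, and it occurs $k^3$ times per run.
\item The predictions cost $O(Nk^3)=O(k^7)$ per run.
\end{itemize}
The average per round is $O(k^4q^{-1}\ln B)=O(\mu^{2/3}B\ln B)$.
\epf

When $\dim\y=d<\infty$, a product takes $O(d^2)$ operations once the kernel value is available. For fixed $U,\sigma,\beta$, regret $O(\sqrt T)$ is therefore obtained with $O(T^{3/4})$ stored inputs in total time $O(T^{7/4}d^2\ln T)$. ONORMA without truncation stores $T$ inputs and takes time $O(T^2d^2)$.

\section{E-MONORMA}\label{sec:multi}

Now let $K^1,\dots,K^m$ be kernels with RKHS $\h^1,\dots,\h^m$. As in multiple operator-valued kernel learning \citep{kadri12}, we compete with
\[
\mathcal F_U=\Big\{\sum_{j=1}^mf^j\ :\ \sum_{j=1}^m\|f^j\|_{\h^j}\le U\Big\}.
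\]
This set contains the ball of radius $U$ of every convex combination of the kernels.

We run one copy of Algorithm~1 for each kernel. All copies use the same draws, so they store the same inputs. Their predictions are combined by the multiplicative rule of \citet{cesa07}, in place of the weight update of MONORMA. A copy may have a large norm, and we control its predictions by adding a Huber penalty to its loss. This device is similar to the surrogate losses of \citet{erven16}.

\begin{center}
\begin{tabular}{l}
\hline\\[-0.8em]
\textbf{Algorithm 2}\ \ E-MONORMA\\
\hline\\[-0.7em]
\textbf{Input:} $q,k,\eta$, radius $R$, loss $\ell$, kernels $K^1,\dots,K^m$\\[0.05cm]
\textbf{Initialization:} $w^1=\dots=w^m=1$; $m$ copies of Algorithm 1 with shared draws\\[0.05cm]
\textbf{At time $t$:}\\[0.05cm]
\quad 1. \textbf{Prediction:} get $z_t^j$ from copy $j$; \ $z_t:=\sum_jw^j\,\pi_Rz_t^j\,\big/\sum_jw^j$\\[0.05cm]
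\quad 2. \textbf{Weight update:} $g_t:=\nabla_z\ell(z_t,y_t)$; \ $w^j:=w^j\big(1-\ip{g_t}{\pi_Rz_t^j}/(2\sigma R)\big)$\\[0.05cm]
\quad 3. \textbf{Function update:} copy $j$ uses the gradient $g_t^j:=g_t+(\sigma/R)\,\pi_Rz_t^j$\\[0.1cm]
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{th:multi}
Let $2\le m\le e^T$. Assume Hypothesis~\ref{hyp:kernel} for each kernel, and one of Hypotheses~\ref{hyp:smooth} and~\ref{hyp:ls}. Take $k,q$ as in Theorem~\ref{th:single}, $\eta=U/(2\sigma\sqrt{2N})$ and $R=U\sqrt{T/\ln m}$. Then Algorithm~2 stores at most $B$ inputs in total. For every data sequence fixed in advance and every $f\in\mathcal F_U$,
\[
\Reg_T(f)\le\tfrac52\,\sigma U\sqrt{T\ln m}+2\mathcal E .
\]
\end{theorem}

\bpf
Write $f=\sum_j\delta^jh^j$, where $\delta$ is a probability vector and $\|h^j\|_{\h^j}\le U$. Put $\gamma=1/(2\sigma R)$ and $l_t^j=\ip{g_t}{\pi_Rz_t^j}$, so that $|\gamma l_t^j|\le\frac12$.

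In round $t$ the total weight is multiplied by $1-\gamma\ip{g_t}{z_t}$. Compare the final total weight with the final weight of copy $j$, using $-x-x^2\le\ln(1-x)\le-x$ for $|x|\le\frac12$. This gives, for every $j$,
\begin{equation}\label{eq:prod}
\sum_t\ip{g_t}{z_t}\le2\sigma R\ln m+\sum_t\big(l_t^j+\gamma(l_t^j)^2\big).
\end{equation}
Define the convex function $\varphi_t(z)=\ip{g_t}{z}+\frac\sigma RH_R(z)$. By \eqref{eq:huber},
\[
l_t^j+\gamma(l_t^j)^2\le\ip{g_t}{z_t^j}+\sigma\|z_t^j-\pi_Rz_t^j\|+\frac{\sigma}{2R}\|\pi_Rz_t^j\|^2=\varphi_t(z_t^j).
\]
The gradient of $\varphi_t$ at $z_t^j$ is $g_t^j$, whose norm is at most $G=2\sigma$. Let $e_t^j$ be the perturbation of copy $j$, and let $n=\lceil T/N\rceil$ be the number of runs. Convexity and Proposition~\ref{prop:signal} give
\[
\sum_t\varphi_t(z_t^j)\le\sum_t\varphi_t\big(h^j(x_t)+e_t^j\big)+6\sqrt2\,n\sigma U\sqrt N .
\]
Insert this in \eqref{eq:prod}, average with the weights $\delta^j$, and use $H_R(z)\le\frac12\|z\|^2$. With $e_t=\sum_j\delta^je_t^j$, we find
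\[
\sum_t\ip{g_t}{z_t-f(x_t)-e_t}\le2\sigma R\ln m+6\sqrt2\,n\sigma U\sqrt N+\frac\sigma{2R}\sum_{t,j}\delta^j\|h^j(x_t)+e_t^j\|^2 .
\]
The weights $\delta^j$ are not random. By Proposition~\ref{prop:noise}, $e_t$ is centred, and
\[
\E\|e_t\|^2\le\sum_j\delta^j\E\|e_t^j\|^2,\qquad
\E\|h^j(x_t)+e_t^j\|^2\le U^2+\E\|e_t^j\|^2 .
\]
Convexity of $\ell_t$, inequality \eqref{eq:smooth} and the variance bound of Proposition~\ref{prop:noise} now yield
\[
\Reg_T(f)\le2\sigma R\ln m+\frac{\sigma U^2T}{2R}
+n\Big(6\sqrt2\,\sigma U\sqrt N+\big(\beta+\tfrac\sigma R\big)U^2q^2\mathbf 1_{q>1}\Big).
\]
The first two terms add up to $\frac52\sigma U\sqrt{T\ln m}$. Since $R\ge U$, we have $(\beta+\sigma/R)U^2\le2\mu\sigma U$. The last bracket is thus at most twice the left side of \eqref{eq:run}, and the last term is at most $2\mathcal E$.
\epf

\noindent\textbf{Complexity analysis.}
The proof needs Proposition~\ref{prop:signal} only in expectation, so Proposition~\ref{prop:time} applies to each copy, again at the price of larger absolute constants. The algorithm then keeps $B$ inputs and $O(mB)$ vectors of $\y$, and uses $O(m\mu^{2/3}B\ln B)$ products per round on average.

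\section{Lower bounds}\label{sec:lower}

Hypotheses~\ref{hyp:kernel} and~\ref{hyp:ls} are in force throughout this section. For a given output space $\y$, define
\[
\mathcal V(T,B,U)=\inf\,\sup\,\Reg_T(f).
\]
The infimum is over all randomized learners with budget $B$. The supremum is over input spaces, kernels, data sequences and functions with $\|f\|\le U$.

\begin{theorem}\label{th:minimax}
There are absolute constants $c_1,c_2>0$ such that, if $T\ge1$, $B\ge3$, $U\ge1$ and $\max\{1,\ln T\}\le\dim\y\le\infty$, then
\[
c_1\le\frac{\mathcal V(T,B,U)}{\min\big\{T,\ U\sqrt T+T\,(U^2/B)^{2/3}\big\}}\le c_2 .
\]
\end{theorem}

For fixed $U$, a budget of order $T^{3/4}$ is therefore necessary and sufficient for regret $O(\sqrt T)$ in these dimensions.

E-ONORMA departs from gradient descent even on average, and its coefficients mix the outputs of discarded examples. The next theorem shows what is lost without either feature.

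\begin{theorem}\label{th:barriers}
Consider a learner with budget $B\ge1$, and its worst-case regret against the unit ball.
\begin{enumerate}
\item[(i)] Let $T$ be even, $\dim\y\ge T/2$ and $\eta\in(0,1]$. Suppose that on every instance $\E z_t$ equals the prediction of ONORMA with $\lambda=0$ and step $\eta$. That is, $\E z_t=f_{t-1}(x_t)$, where $f_0=0$ and $f_t=f_{t-1}-\eta K(\cdot,x_t)(f_{t-1}(x_t)-y_t)$. Then the worst-case regret is at least $T/(16\sqrt B)$.
\item[(ii)] Let $\dim\y=\infty$. Suppose that $z_t$ always lies in the span of $\{y_s:s\in S_t\}$. Then the worst-case regret is at least $T/(12\sqrt B)$, already for $K(x,x')=\mathbf 1_{x=x'}I$.
\end{enumerate}
\end{theorem}

The restriction in (ii) arises in output kernel regression \citep{brouard11}, where $\y$ is an implicit feature space and predictions are expansions on stored outputs. For kernels that are scalar multiples of the identity and $B\le T$, its order is attained by gradient descent on $\tilde\ell$ restarted every $B$ rounds.

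\medskip
\bpf[Proof of Theorem~\ref{th:minimax}]
For the upper bound, apply Theorem~\ref{th:single} with $\sigma=2$, $\beta=1$ and $\mu\le U$. Note also that a prediction in the unit ball has loss at most $2$. For the lower bounds we take $x_t=t$.

\emph{The term $U\sqrt T$.} Let $K(s,t)=\mathbf 1_{s=t}I$, and let $y_t$ be a fixed unit vector multiplied by independent random signs. Every learner has expected loss at least $\frac12$ per round. With $\theta=\min\{1,U/\sqrt T\}$, the function $f(t)=\theta y_t$ has norm at most $U$ and loss at most $\frac12(1-\theta)$ per round. Hence $\mathcal V\ge\frac12\min\{T,U\sqrt T\}$.

This proves the theorem when $T<12$ or $B>T$. Since $\mathcal V$ is nondecreasing in $U$, it remains to show that
\begin{equation}\label{eq:goal}
\mathcal V(T,B,U)\ge\frac T{128}\Big(\frac{U^2}B\Big)^{2/3}\qquad\text{when } T\ge12\text{ and }1\le U^2\le B\le T .
\end{equation}

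\emph{A random kernel.} Put $d=\lceil\ln T\rceil$, $D=64Bd$ and $\epsilon=\frac1{32}(U/B^2)^{1/3}$. Then $\epsilon\le U\epsilon=\frac1{32}(U^2/B)^{2/3}\le\frac1{32}$. We work in a subspace $\R^d$ of $\y$, and extend the kernel by zero on its complement. Independently for each $t$, draw $y_t$ uniformly in $\{\pm d^{-1/2}\}^d$, and draw a $D\times d$ matrix $Z_t$ with independent $\mathcal N(0,1/D)$ entries. Set
\[
K(t,t)=I,\qquad K(s,t)=\tfrac14Z_s^\top Z_t+\epsilon^2y_sy_t^\top\quad(s\ne t).
\]
For a set $S$ of rounds, let $Z_S$ be the matrix formed by placing the $Z_s$, $s\in S$, side by side. Let $\Omega$ be the event that all singular values of $Z_S$ lie in $[\frac12,\frac32]$, for every $S$ with $1\le|S|\le B$.

For $n\le D$, the singular values of a standard Gaussian $D\times n$ matrix lie within $\sqrt n+r$ of $\sqrt D$ with probability at least $1-2e^{-r^2/2}$ \citep[Theorem~II.13]{davidson01}. Take $r=3\sqrt{Bd}$. A union bound over at most $T^B$ sets gives
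\[
\P(\Omega^c)\le2T^Be^{-9Bd/2}\le2T^{-7/2}.
\]

On $\Omega$, each matrix $I-\frac14Z_t^\top Z_t-\epsilon^2y_ty_t^\top$ is positive semidefinite. Hence $K(s,t)-\epsilon^2y_sy_t^\top$ is a positive-definite kernel. It follows that $K$ is a kernel satisfying Hypothesis~\ref{hyp:kernel}, and that $t\mapsto\epsilon y_t$ has norm at most $1$ in its RKHS. The comparator $f(t)=U\epsilon y_t$ has loss at most $\frac12(1-U\epsilon)$ per round.

\emph{What the learner can infer.} We may assume that its predictions lie in the unit ball of $\R^d$. On answers that do not come from a kernel, let it behave in any way that respects the budget. Fix $t$, and condition on $(Z_s,y_s)_{s<t}$ and on the learner's randomness. This determines $S=S_t$.

The only new information before the prediction is the matrix
\[
\tfrac14Z_S^\top Z_t+\epsilon^2y_Sy_t^\top ,
\]
where $y_S$ stacks the outputs $y_s$, $s\in S$, so that $\|y_S\|^2\le B$. Let $o_i$ be its $i$-th column and $\omega_i$ the sign of the $i$-th coordinate of $y_t$. The pairs $(o_i,\omega_i)$ are independent. Given $\omega_i$, the column $o_i$ is Gaussian with mean $\omega_iv$ and covariance $C$, where
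\[
v=\epsilon^2d^{-1/2}y_S,\qquad C=\frac{Z_S^\top Z_S}{16D}.
\]
Suppose that the singular values of $Z_S$ are at least $\frac12$. This condition is determined by the conditioning, and it holds on $\Omega$. Then
\[
\rho^2:=v^\top C^{-1}v\le\frac{64D\epsilon^4B}{d}=2^{12}\epsilon^4B^2=\frac{U\epsilon}8 ,
\]
with $\rho=0$ if $S$ is empty. The posterior mean of $\omega_i$ is $\hat\omega_i=\tanh(v^\top C^{-1}o_i)$. Let $\zeta$ be a standard normal variable. Since $\tanh$ is odd and $1$-Lipschitz,
\[
\E\hat\omega_i^2=\E\,\omega_i\hat\omega_i=\E\tanh(\rho^2+\rho\zeta)\le\rho^2 .
\]
The conditional expected loss of any prediction is therefore at least $\frac12(1-\rho^2)\ge\frac12-\frac{U\epsilon}{16}$.

\emph{Conclusion.} Removing the conditioning gives $\E\,\ell(z_t,y_t)\ge\frac12-\frac{U\epsilon}{16}-\frac12\P(\Omega^c)$. The loss is at most $2$, so
\[
\E\big[\mathbf 1_\Omega\big(\ell(z_t,y_t)-\ell(f(t),y_t)\big)\big]\ge\tfrac7{16}U\epsilon-\tfrac52\P(\Omega^c).
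\]
We have $U\epsilon\ge\frac1{32}T^{-2/3}$, and $5T^{-7/2}\le\frac3{512}T^{-2/3}$ for $T\ge12$. The right side is thus at least $U\epsilon/4$. After summing over $t$, some realization in $\Omega$ gives regret at least $TU\epsilon/4$. This is \eqref{eq:goal}.
\epf

\bpf[Proof of Theorem~\ref{th:barriers}]
\emph{(i)} Put $n=T/2$ and $\Gamma=\sum_{i=0}^{n-1}(1-\eta)^{2i}$. We use two instances.

In the first, $K\equiv I$ and all outputs equal the same unit vector. A constant function of norm $1$ has zero loss. The residual of ONORMA in round $t$ has norm $(1-\eta)^{t-1}$. By Jensen's inequality, the learner's regret is at least $\Gamma/2$.

In the second, let $u_1,\dots,u_n$ be orthonormal in $\y$, and let $\omega_1,\dots,\omega_n$ be independent random signs. Take $x_t=t$ and $K(s,t)=M_s^*M_t$, where
\[
(M_t,y_t)=(\omega_t\,u_t\otimes u_t,\ u_t)\quad\text{for }t\le n,\qquad (M_t,y_t)=(I,0)\quad\text{for }t>n .
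\]
ONORMA predicts $0$ in the first $n$ rounds. In round $n+1+i$ it predicts $\eta(1-\eta)^iw$, where $w=\sum_s\omega_su_s$.

No kernel value or output seen in the first $n$ rounds depends on the signs. So $S=S_{n+1}$ is independent of the signs, and later predictions depend only on the signs indexed by $S$. We may assume that the predictions have finite second moments, since otherwise the regret is infinite. For $z=z_{n+1+i}$, unbiasedness gives
\[
\eta(1-\eta)^in=\E\ip wz=\E\sum_{s\in S}\omega_s\ip{u_s}z\le\sqrt{B\,\E\|z\|^2}.
\]
Against $f=0$, the first $n$ rounds contribute nonnegative regret by Jensen's inequality. For some choice of signs, the regret is therefore at least $\eta^2n^2\Gamma/(2B)$.

If $\eta\le1/(2n)$, then $\Gamma\ge n/4$, and the first instance gives regret at least $T/16$. Otherwise
\[
\eta\Gamma=\frac{1-(1-\eta)^{2n}}{2-\eta}\ge\frac{1-e^{-1}}2\ge\frac14 .
\]
The larger of the two regrets is then at least the geometric mean of their lower bounds, which is $\eta\Gamma n/(2\sqrt B)\ge T/(16\sqrt B)$.

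\emph{(ii)} Let $n=\lceil2\sqrt B\rceil$, so that $2\le n\le3\sqrt B$. Let $u_1,\dots,u_n,v_1,\dots,v_T$ be orthonormal. Draw the $x_t$ independently and uniformly in $\x=\{1,\dots,n\}$, and put
\[
y_t=n^{-1/2}u_{x_t}+(1-1/n)^{1/2}v_t .
\]
The function $f(x)=n^{-1/2}u_x$ has norm $1$ and loss $\frac12-\frac1{2n}$ per round. Let $S'=\{s\in S_t:x_s=x_t\}$. A prediction $z=\sum_{s\in S_t}\alpha_sy_s$ satisfies $\|z\|^2\ge\frac12\sum_s\alpha_s^2$ and $\ip z{y_t}=\frac1n\sum_{s\in S'}\alpha_s$. Hence
\[
\tfrac12\|z-y_t\|^2\ge\frac12+\sum_{s\in S'}\Big(\frac{\alpha_s^2}4-\frac{\alpha_s}n\Big)\ge\frac12-\frac{|S'|}{n^2}.
\]
Since $x_t$ is independent of the past, $\E|S'|\le B/n\le n/4$. The expected regret per round is at least $1/(4n)\ge1/(12\sqrt B)$, and some realization of the inputs attains the resulting total.
\epf

\section{Conclusion}

For smooth losses and data fixed in advance, a bound on the operator norm of the kernel is enough to reach regret $O(\sqrt T)$ with $O(T^{3/4})$ stored inputs and a subquadratic number of kernel--vector products. The output dimension plays no role. The same inputs suffice to learn a convex combination of $m$ kernels, with additional regret $O(\sqrt{T\ln m})$. For least squares in output dimension at least $\ln T$, the whole single-kernel trade-off between budget and regret is optimal in the black-box model. In high dimension, unbiased compression of constant-step gradient descent cannot attain it. We have not treated 1) data that react to the learner's predictions, for which the noise need no longer be centred, or 2) the number of bits needed to represent the stored output vectors.

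\end{document}
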